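\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb}
\usepackage[leqno]{amsmath}
\usepackage{mathtools}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\QH}{Q_{\mathrm H}}
\newcommand{\QI}{Q_{\infty}}

\title{Oracle complexity of inverse optimization with multiple cost functions:\\
weighted bottleneck Hamming distance and $\ell_\infty$-norm objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In inverse optimization with multiple cost functions, one small deviation vector has to make a prescribed solution optimal for each of $k$ linear cost functions on $n$ elements. B\'erczi, Mendoza-Cadena and Varga solved this problem with $O(kn)$ calls to an optimization oracle under the weighted bottleneck Hamming distance, and with pseudo-polynomially many calls under the weighted $\ell_\infty$-norm. We study how many calls are needed by deterministic algorithms that access the feasible solutions only through the oracle.

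For the weighted bottleneck Hamming distance and $k\le 2^{n/2}$, the answer is $k+\Theta\big(\log n+\sqrt{k\log(1+n^2/k)}\big)$, attained in strongly polynomial time apart from the calls. For fixed $k$, it is $\log_2 n+(k-1)\log_2\log_2 n+O(1)$.

For the weighted $\ell_\infty$-norm, with unrestricted computation between the calls, the answer is $k+\Theta(\sqrt{kn})$ whenever $n\le k\le 2^{n/2}$. If $k/n\to\infty$ and $\log k=o(n)$, then it is $k+(2\sqrt{\ln 2}+o(1))\sqrt{kn}$. The lower bounds allow arbitrary queries and need no bounds on the deviation vector.
\end{abstract}

\section{Introduction}

An inverse optimization problem asks for the smallest change of the costs under which a given solution is optimal. B\'erczi, Mendoza-Cadena and Varga~\cite{multiple} introduced the variant in which the same change has to work for $k$ cost functions. In~\cite{newton}, they treated it in a model where the underlying problem is arbitrary and is available through an optimization oracle. Their algorithms handle the cost functions one by one, so the number of oracle calls is multiplied by $k$.

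One would expect that a single call per cost function is unavoidable, and one might hope that these $k$ calls, together with a constant number of searches for the optimum value, are also enough. We show that the truth for deterministic algorithms lies in between. The factor $k$ can be removed, but a further term remains: roughly, the geometric mean of $k$ and the length of a binary search.

\paragraph*{Previous work.}

The algorithms of~\cite{newton} make $O(kn)$ calls for the weighted bottleneck Hamming distance and $O(kn\|w\|_{-1})$ calls for the weighted $\ell_\infty$-norm, where $\|w\|_{-1}$ is the sum of the reciprocal weights, scaled to be integers. For a single cost function, binary search is a standard method for the first objective, see e.g.~\cite{tayyebi}. The second objective is closely related to fractional combinatorial optimization~\cite{zhang}, for which Dadush, Koh, Natura and V\'egh~\cite{dadush} gave a Newton-type method with $O(n\log n)$ iterations. We know of no published lower bounds for the two problems in the oracle model.

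Our problems are connected to finding the largest of $k$ numbers from a range of size $N$ by testing one number at a time. Gao, Guibas, Kirkpatrick, Laaser and Saxe~\cite{gao} showed that this takes $\Theta(k+\log N)$ evaluations of unary predicates. Rivest, Meyer, Kleitman, Winklmann and Spencer~\cite{rivest} proved that the version with threshold tests is equivalent to searching with one-sided lies, known as the \emph{half-lie game}, and solved it up to an additive constant for fixed $k$. Chan's technique~\cite{chan} gives an efficient randomized search.

The half-lie game was studied further by Dumitriu and Spencer~\cite{dumitriu} for a fixed number of lies, and by Deppe, Lebedev, Maringer and Polyanskii~\cite{deppe} for a fixed fraction of lies. Up to scaling, our function $V$ below is the rate achieved in~\cite{deppe}. The square-root terms come from the range where the fraction of lies tends to one and this rate vanishes.

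Lower bounds for such search problems do not by themselves apply to inverse optimization. The oracle accepts any cost vector, including mixtures of the given ones, and it returns a whole solution instead of one bit.

\paragraph*{Problem definitions.}

We write $[k]\coloneqq\{1,\dots,k\}$ and $g(X)\coloneqq\sum_{s\in X}g(s)$. An instance consists of a ground set $S$, a family $\cF\subseteq 2^S$, an input solution $F^*\in\cF$, cost functions $c^1,\dots,c^k\in\mathbb R^S$, positive weights $w\in\mathbb R^S$, and bounds $\ell\le u$, where $\ell(s)=-\infty$ and $u(s)=+\infty$ are allowed. A \emph{deviation vector} $p\in\mathbb R^S$ is \emph{feasible} if
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item $F^*$ has minimum $(c^j-p)$-cost in $\cF$ for every $j\in[k]$, and
\item $\ell\le p\le u$.
\end{enumerate}
The task is to report infeasibility or to find a feasible $p$ minimizing
\[
\mathrm H_{\infty,w}(p)\coloneqq\max\big(\{0\}\cup\{w(s)\mid p(s)\neq0\}\big)
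\qquad\text{or}\qquad
\|p\|_{\infty,w}\coloneqq\max_{s\in S}w(s)|p(s)|.
\]
The instance is \emph{unconstrained} if all bounds are infinite.

An algorithm receives all data except $\cF$. It may call an oracle $\cO$ that, for any $g\in\mathbb R^S$, returns a member of $\cF$ of minimum $g$-cost. For the two objectives, let $\QH(n,k)$ and $\QI(n,k)$ be the smallest worst-case number of calls of a deterministic algorithm on instances with $|S|\le n$. Other computation is not counted. Asymptotic statements about these quantities refer to $n\to\infty$, and are uniform in $k$ unless $k$ is said to be fixed.

\paragraph*{Our results.}

For the weighted bottleneck Hamming distance and $k\le2^{n/2}$, Theorem~\ref{thm:ham} gives
\[
\QH(n,k)=k+\Theta\Big(\log n+\sqrt{k\log(1+n^2/k)}\Big).
\]
It also determines $\QH(n,k)-k$ up to a factor $1+o(1)$ when $k=n^{o(1)}$. For fixed $k$ we get $\QH(n,k)=\log_2n+(k-1)\log_2\log_2n+O(1)$. For $k=1$ and large $n$, binary search is optimal to within one call.

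For the weighted $\ell_\infty$-norm and $n\le k\le2^{n/2}$, Theorem~\ref{thm:inf} gives $\QI(n,k)=k+\Theta(\sqrt{kn})$. If $k/n\to\infty$ and $\log k=o(n)$, then
\[
\QI(n,k)=k+\big(2\sqrt{\ln2}+o(1)\big)\sqrt{kn}.
\]
The algorithm behind this formula lists exponentially many candidate values. For integral data, Corollary~\ref{cor:poly} gives a polynomial-time variant, which makes $k+O(\sqrt{kn})$ calls if $k\ge n$ and the numbers have $O(n)$ bits, as they do in our hard instances.

The upper bounds adapt known ideas from searching with lies. Our main contribution is the lower bounds. They rest on instances where an arbitrary oracle call can be answered using one threshold test, and on estimates for the half-lie game that hold uniformly in the number of lies.

\medskip

Section~\ref{sec:search} treats the search problem, and Section~\ref{sec:red} contains two reductions shared by both objectives. The bottleneck Hamming distance is the subject of Section~\ref{sec:ham}, and the $\ell_\infty$-norm that of Section~\ref{sec:inf}.

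\section{Finding a maximum by threshold tests}
\label{sec:search}

Let $t_1,\dots,t_k\in\{0,\dots,N\}$ be unknown. A \emph{test} asks whether $t_j\ge\theta$, for chosen $j\in[k]$ and $\theta\in[N]$. Let $\tau(k,N)$ be the worst-case number of tests needed to find $\max_jt_j$ deterministically. We give an algorithm in Section~\ref{sec:alg}, analyze an adversary in Section~\ref{sec:game}, and compare the two in Section~\ref{sec:tests}.

Both bounds are expressed by the function
\begin{equation}\label{eq:V}
V(b,r)\coloneqq\max_{0\le z<1}\big\{b\ln(1+z)+r\ln(1-z^2)\big\}\qquad(b\ge0,\ r>0).
\end{equation}
The maximum is attained at $z=b/(b+2r)$, and substitution gives
\begin{equation}\label{eq:int}
V(b,r)=(r+b)\ln(r+b)-(2r+b)\ln\big(r+\tfrac b2\big)+r\ln r=\int_0^{b/2}\!\!\int_0^{b/2}\frac{ds\,dt}{r+s+t}.
\end{equation}
From~\eqref{eq:int} and~\eqref{eq:V}, respectively, we get
\begin{equation}\label{eq:Vb}
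\frac{b^2}{4(r+b)}\le V(b,r)\le\frac{b^2}{4r}\qquad\text{and}\qquad V(\gamma b,r)\le\gamma V(b,r)\quad\text{for }0\le\gamma\le1.
\end{equation}
For real $N\ge1$, let $\beta(k,N)$ be the unique $b\ge0$ with $V(b,k)=\ln N$. By~\eqref{eq:Vb},
\begin{equation}\label{eq:beta}
2\sqrt{k\ln N}\le\beta(k,N)\le2\sqrt{k\ln N}+4\ln N.
\end{equation}

\subsection{Algorithm}
\label{sec:alg}

Algorithm~\ref{alg} uses Berlekamp's idea of a conserved volume~\cite{berlekamp}. Its two kinds of steps are threshold analogues of the partitioning and weight algorithms of~\cite{deppe}. It maintains bounds $L\le\max_jt_j$ and $U_j\ge t_j$. In terms of their current values, let
\[
\rho(x)\coloneqq\big|\{j\mid U_j\ge x\}\big|-1\qquad\text{and}\qquad
\Phi_y(\theta)\coloneqq\sum_{\theta<x\le\max_jU_j}\binom{y+\rho(x)}{y},
\]
where $x$ runs over integers. Note that $\rho$ is non-increasing.

\begin{algorithm}[!ht]
\caption{Finding the maximum by threshold tests}\label{alg}
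\DontPrintSemicolon
\KwIn{Positive integers $k$, $N$ and $D\le N$, and access to the tests.}
\KwOut{The value $\max_jt_j$.}
$a\gets$ the least positive integer with $N\binom{k-1+a}{a}<D\binom{k-1+2a}{a}$\;
$y\gets a$, \ $m\gets k-1+a$, \ $L\gets0$, \ $U_j\gets N$ for all $j\in[k]$\;
\While{$\max_jU_j>L$}{
 $j\gets$ an index with largest $U_j$\;
 \eIf{$y=0$ or $\rho(L+1)=m$}{
  $\theta\gets L+1$ \quad (a \emph{short step})\;
 }{
  $\theta\gets$ the least integer $\theta>L$ with $\Phi_{y-1}(\theta)<D\binom{y-1+m}{y-1}$ \quad (a \emph{long step})\;
 }
 \eIf{$t_j\ge\theta$}{
  $L\gets\theta$; decrease $D$ by one in a short step, and $y$ by one in a long step\;
 }{
  $U_j\gets\theta-1$, \ $m\gets m-1$\;
 }
}
\Return{$L$}\;
\end{algorithm}

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg} finds $\max_jt_j$ with at most $k+\beta(k,N/D)+D$ tests.
\end{lemma}
\begin{proof}
\emph{Correctness.} We claim that at the start of every iteration,
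\begin{equation}\label{eq:inv}
y\ge0,\qquad\rho(L+1)\le m,\qquad\Phi_y(L)<D\binom{y+m}{y}.
\end{equation}
This holds initially by the choice of $a$. The loop condition gives $\rho(L+1)\ge0$ and $\Phi_y(L)\ge1$, so~\eqref{eq:inv} implies $m\ge0$ and $D\ge1$. In a long step $\Phi_{y-1}(U_j)=0$, so $\theta$ exists. In both kinds of steps $\theta\le U_j$.

Consider an iteration that is not the last one. A positive answer preserves the first two conditions. In a long step it preserves the third by the choice of $\theta$. In a short step it decreases both sides of the third by $\binom{y+m}{y}$.

A negative answer decreases $\rho(x)$ by one for $\theta\le x\le U_j$. Assume first that $\theta=L+1$. Then $\rho(L+1)$ decreases together with $m$. The terms of $\Phi_y(L)$ with $\rho(x)=0$ disappear, and every other term is multiplied by $\rho(x)/(y+\rho(x))\le m/(y+m)$. The right-hand side is multiplied by exactly $m/(y+m)$, which is positive as the iteration is not the last.

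Assume now that $\theta>L+1$. Then the step is long, so $\rho(L+1)\le m-1$. By Pascal's rule and the minimality of $\theta$, the new value of $\Phi_y(L)$ is
\[
\Phi_y(L)-\Phi_{y-1}(\theta-1)<D\binom{y+m}{y}-D\binom{y-1+m}{y-1}=D\binom{y+m-1}{y}.
\]
This proves~\eqref{eq:inv}. On termination, $L\le\max_jt_j\le\max_jU_j\le L$.

\medskip\noindent\emph{Number of tests.} Each test decreases $y+m+D$ by one. This sum is at least $2$ at the start of an iteration, since $D\binom{y+m}{y}>1$. Hence there are at most $k+2a+D-2$ tests, where $D$ is the input value. For every positive integer $h$, equation~\eqref{eq:int} gives
\[
\ln\frac{\binom{k-1+2h}{h}}{\binom{k-1+h}{h}}=\sum_{i=0}^{h-1}\ln\Big(1+\frac h{k+i}\Big)\ge\int_0^h\ln\Big(1+\frac h{k+s}\Big)ds=V(2h,k).
\]
Therefore $a\le\lfloor\beta(k,N/D)/2\rfloor+1$, and the bound follows.
\end{proof}

Since $\rho$ is a step function with at most $k+1$ pieces, $\Phi_y$ can be evaluated piece by piece, and $\theta$ can be computed by bisection. Thus the algorithm runs in time polynomial in $k$, $D$ and $\log N$.

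\subsection{The half-lie game}
\label{sec:game}

The game is played on $M$ \emph{candidates}, all initially alive. In each round, Questioner names a set $J$ of candidates and Responder says yes or no. A yes kills every candidate outside $J$. For a candidate $x$ that remains alive, the answer is a \emph{lie} if it is no and $x\in J$, and a \emph{truth} otherwise.

Given integers $b\ge1$ and $r\ge0$, Responder \emph{wins} as soon as two live candidates each have at least $b$ truths and at most $r$ lies. At that moment one of the two has exactly $b$ truths, so at most $b+r$ rounds have been played. Let $\mu(b,r)\ge2$ be the least $M$ for which Responder has a winning strategy. He also wins for every larger $M$, by ignoring the surplus.

For a parameter $z\in[0,1]$, give a live candidate with $i$ truths and $h$ lies the \emph{mass} $(1+z)^i(1-z^2)^h$, where $0^0=1$. Dead candidates have mass zero.

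\begin{lemma}\label{lem:mass}
For every set of candidates and every question, one of the two answers does not decrease the total mass of the set.
\end{lemma}
\begin{proof}
Let $W_1$ and $W_0$ be the masses of the parts of the set inside and outside $J$. The two possible new totals are $W_{\rm yes}=(1+z)W_1$ and $W_{\rm no}=(1+z)W_0+(1-z^2)W_1$. They satisfy $zW_{\rm yes}+W_{\rm no}=(1+z)(W_0+W_1)$.
\end{proof}

In the strategies below, a candidate is \emph{active} until it dies or \emph{retires}, and Responder always applies Lemma~\ref{lem:mass} to the active candidates. Hence the active mass, plus the masses that the retired candidates had when they retired, is always at least $M$.

\begin{lemma}\label{lem:crude}
We have $\mu(b,r)\le2^{b+1}$. If $r\ge1$, then also $\mu(b,r)\le7b\exp(2b^2/r)$.
\end{lemma}
\begin{proof}
For the first bound, Responder always gives an answer that is a truth for at least half of the live candidates without lies.

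For the second, let $z\coloneqq\min\{1,\,b/r+1/\sqrt r\}$. Then $(1+z)^b(1-z^2)^r\le1/2$. This is clear if $z=1$, and otherwise it follows from $bz-rz^2=-z\sqrt r\le-1$. A candidate retires upon receiving its $b$th truth. Suppose that Responder has not won after $b+r$ rounds.

During these rounds a live retired candidate has at most $r$ lies, so no two retired candidates are ever alive together. Thus after each retirement a yes is given no later than the round of the next retirement. The $i$th candidate to retire has therefore survived at least $i-1$ positive answers. They are all truths for it, so $i\le b+1$.

A candidate that is active at the end has fewer than $b$ truths and more than $r$ lies, so its mass is at most $1/2$. Consequently $M\le(b+1)(1+z)^b+M/2$. Since $bz\le b^2/r+b/\sqrt r\le2b^2/r+1/4$, we obtain $\mu(b,r)\le2(b+1)\exp(bz)+1\le7b\exp(2b^2/r)$.
\end{proof}

Lemma~\ref{lem:crude} suffices for the orders of magnitude. To get the leading constants, Responder readjusts $z$ as the game proceeds.

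\begin{lemma}\label{lem:sharp}
For every $0<\varepsilon<1$ there is a constant $C$ such that all integers $b,r\ge1$ satisfy
\[
\ln\mu(b,r)\le(1+3\varepsilon)V(b,r)+C\ln(b+r).
\]
\end{lemma}
\begin{proof}
Put $\eta\coloneqq\varepsilon/128$ and $C_0\coloneqq2/(\varepsilon\eta)$. We use induction on $q\coloneqq b+r$. Let $z\coloneqq b/(b+2r)$ and $G\coloneqq rz^2$.

\medskip\noindent\emph{Case 1: $G\le C_0\ln q$.} If $b\le r$, then $b^2/r\le9G$, and Lemma~\ref{lem:crude} gives $\ln\mu(b,r)\le(18C_0+4)\ln q$. If $b>r$, then $r\le9G$. Define $z_0\in(0,1)$ by $(1+3\varepsilon)\ln(1+z_0)=\ln2$. By Lemma~\ref{lem:crude} and~\eqref{eq:V},
\[
\ln\mu(b,r)\le(b+1)\ln2\le(1+3\varepsilon)V(b,r)+\Big(1+36C_0\ln\frac1{1-z_0^2}\Big)\ln q.
\]
Let $C$ be the larger of the two coefficients of $\ln q$. This case includes $q=2$.

\medskip\noindent\emph{Case 2: $G>C_0\ln q$.} Here $r\ge G$, $b\ge2rz\ge G$ and $G\ge1/\eta$. Hence $b_0\coloneqq\lceil\eta b\rceil\le2\eta b$ and $r_0\coloneqq\lceil\eta r\rceil\le2\eta r$. Define $\zeta\in(0,1)$ by $1-\zeta^2=(1-z^2)^{1+4\varepsilon}$. Bernoulli's inequality gives $\zeta^2\le(1+4\varepsilon)z^2$, and then
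\[
1+\zeta\le1+(1+2\varepsilon)z\le(1+z)^{1+2\varepsilon}.
\]

Responder uses the masses with parameter $\zeta$. A candidate retires when it reaches $b_0$ truths or $r_0$ lies. Its \emph{type} $(i,h)$ records its numbers of truths and lies at that time. There are $b_0+r_0\le q/2$ types, and no candidate is active after $b_0+r_0$ rounds. All candidates of type $(i,h)$ retire in round $i+h$, and they are alive at that moment. If there are at least $\mu(b-i,r-h)$ of them, then Responder switches to a winning strategy with parameters $b-i$ and $r-h$ on these candidates, and thereby wins the original game.

For $M=\mu(b,r)-1\ge\mu(b,r)/2$, there is a play in which this never happens. Counting the retired mass in that play shows that some type $(i,h)$ satisfies
\[
\mu(b,r)\le q\,(1+\zeta)^i(1-\zeta^2)^h\,\mu(b',r'),
\]
where $b'\coloneqq b-i\ge1$ and $r'\coloneqq r-h\ge1$. With $P\coloneqq i\ln(1+z)\ge0$ and $R\coloneqq-h\ln(1-z^2)\ge0$, we get
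\begin{equation}\label{eq:rec}
\ln\mu(b,r)\le\ln q+(1+2\varepsilon)P-(1+4\varepsilon)R+\ln\mu(b',r').
\end{equation}
If $i=b_0$, then $P\ge\eta bz/2\ge\eta G$. If $h=r_0$, then $R\ge\eta rz^2=\eta G$. So $P+R\ge\eta G$ in both cases.

Next we compare $V(b',r')$ with $V(b,r)$. Put $\sigma\coloneqq b'+2r'$ and $z'\coloneqq b'/\sigma$, so that $b'+r'=\sigma(1+z')/2$ and $r'=\sigma(1-z')/2$. Using $\ln x\le x-1$, we obtain
\begin{align*}
V(b',r')-\big(V(b,r)-P+R\big)
&=(b'+r')\ln\frac{1+z'}{1+z}+r'\ln\frac{1-z'}{1-z}\\
&\le\frac{\sigma(z'-z)^2}{1-z^2}=\frac{(bh-ri)^2}{\sigma r(b+r)}\le16\eta^2G.
\end{align*}
The last step holds because $|bh-ri|\le2\eta br$, while $\sigma$ and $b+r$ are both at least $(b+2r)/2$. Inserting this and the induction hypothesis into~\eqref{eq:rec} yields
\[
\ln\mu(b,r)\le(1+3\varepsilon)V(b,r)+C\ln q+\big[\ln q-\varepsilon(P+R)+64\eta^2G\big].
\]
The bracket is at most $\ln q-\varepsilon\eta G/2$, which is negative in this case.
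\end{proof}

\subsection{Number of tests}
\label{sec:tests}

We apply the game to the candidates $0,\dots,N$. By \emph{asking the threshold} $\theta\in[N+1]$ we mean naming the set of candidates that are at least $\theta$. A winning strategy answers no to $\theta=N+1$, as a yes would kill every candidate. When Responder wins, we call the larger of the two winning candidates the \emph{witness}. The witness $x$ belongs to $[N]$ and has the following properties, the first of which holds because a smaller candidate is alive.
\begin{enumerate}[label=(W\arabic*)]\itemsep0em
\item\label{w1} Every threshold answered yes is smaller than $x$.
\item\label{w2} In at least $b$ rounds, the answer was yes or the threshold was larger than $x$.
\item\label{w3} In at most $r$ rounds, the answer was no and the threshold was at most $x$.
\end{enumerate}
The next lemma is one direction of the equivalence in~\cite{rivest}. We include a proof in our notation.

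\begin{lemma}\label{lem:tau}
If $\mu(b,k-1)\le N+1$, then $\tau(k,N)\ge k+b$.
\end{lemma}
\begin{proof}
We may assume that the algorithm makes no test whose outcome follows from earlier ones, so every sequence of answers is consistent. Answer the tests by a winning strategy until Responder wins, and answer no afterwards. If the algorithm stops before the win, finish the game with arbitrary thresholds. Let $x$ be the witness.

By~\ref{w1}, the answers are consistent with $\max_jt_j<x$. So the algorithm has to exclude $t_j\ge x$ for every $j$, which requires $k$ negative answers at thresholds at most $x$. By~\ref{w3}, it cannot have stopped before the win. By~\ref{w2}, it has made at least $b$ other tests.
\end{proof}

\begin{thm}\label{thm:tau}
For all $k\ge1$ and $N\ge3$,
\[
\tau(k,N)=k+\Theta\Big(\log N+\sqrt{k\log(1+N^2/k)}\Big).
\]
If $N\to\infty$, $k\ge2$ and $\log k=o(\log N)$, then $\tau(k,N)=k+(1+o(1))\beta(k,N)$. Algorithm~\ref{alg} attains both upper bounds.
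\end{thm}
\begin{proof}
Let $\lambda\coloneqq\ln(1+N^2/k)$. For $D\coloneqq\min\{N,\lceil\sqrt k\rceil\}$ we have $D=O(\sqrt{k\lambda})$ and $\ln(N/D)\le\lambda$. Thus Lemma~\ref{lem:alg} and~\eqref{eq:beta} give the first upper bound.

Lemmas~\ref{lem:crude} and~\ref{lem:tau} give $\tau(k,N)-k\ge\lfloor\log_2(N+1)\rfloor-1\ge1$. This suffices for the first lower bound if $k=1$ or $\sqrt{k\lambda}<10$. Otherwise let $b\coloneqq\lfloor\sqrt{k\lambda}/10\rfloor$. Then
\[
\mu(b,k-1)^2\le49b^2\exp(8b^2/k)\le k\lambda\exp(\lambda/2)\le k\big(\exp(\lambda)-1\big)=N^2,
\]
so $\tau(k,N)-k\ge b$ as well.

The second upper bound is Lemma~\ref{lem:alg} with $D=1$. For the lower bound, fix $0<\gamma<1$, choose $\varepsilon\in(0,1)$ with $(1+3\varepsilon)\gamma<1$, and let $b\coloneqq\lfloor\gamma\beta(k,N)\rfloor$. By~\eqref{eq:beta}, we have $b\to\infty$ and $\ln(b+k)=o(\ln N)$. The maximizer $z$ in the definition of $V(b,k-1)$ satisfies $1-z^2\ge1-z\ge1/(b+1)$. Hence, by~\eqref{eq:V} and~\eqref{eq:Vb},
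\[
V(b,k-1)\le V(b,k)+\ln(b+1)\le(\gamma+o(1))\ln N.
\]
Lemma~\ref{lem:sharp} gives $\mu(b,k-1)\le N$ for large $N$, and Lemma~\ref{lem:tau} applies. As $\gamma$ was arbitrary, the theorem follows.
\end{proof}

\section{Reductions}
\label{sec:red}

Section~\ref{sec:opt} turns both inverse problems into searches by threshold tests. Section~\ref{sec:sep} prepares the lower bounds by ensuring that no call is useful for two cost functions at once.

\subsection{Optimal deviation vectors}
\label{sec:opt}

The special deviation vectors used in the next proof, and their monotonicity, are essentially those of~\cite{newton}.

\begin{lemma}\label{lem:upper}
We have $\QH(n,k)\le\tau(k,n+1)$ and $\QI(n,k)\le\tau(k,k2^n)$.
\end{lemma}
\begin{proof}
For the Hamming objective, first replace the infinite bounds by $\pm K$, where $K$ is $\max_j\|c^j\|_1$ plus the sum of the absolute values of the finite bounds. This affects neither feasibility nor the optimum. Indeed, take a feasible $p$, and move each nonzero coordinate to its new upper bound on $F^*$ and to its new lower bound outside $F^*$. For each $F\in\cF$, the value $p(F^*)-p(F)$ either does not decrease, or now contains a term $K$ and is at least $\max_j\|c^j\|_1$.

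For either objective and $\delta\ge0$, the vectors $p$ with $\ell\le p\le u$ and objective value at most $\delta$ now form a compact box, which grows with $\delta$. If it is non-empty, let $p_\delta$ be its corner that is largest on $F^*$ and smallest outside $F^*$. This corner maximizes $p(F^*)-p(F)$ over the box for all $F$ simultaneously. Call $\delta$ \emph{good for $j$} if $p_\delta$ exists and $F^*$ has minimum $(c^j-p_\delta)$-cost. This property is monotone in $\delta$ and can be checked with one call. The optimum is the least $\delta$ that is good for all $j$.

If the optimum exists, then it belongs to a list $\delta_1<\dots<\delta_N$ that does not depend on $\cF$. For the Hamming objective, take $0$ and the weights, so $N\le n+1$. For the $\ell_\infty$-norm, take for each $j\in[k]$ and $F\subseteq S$ the least $\delta$, if any, for which $p_\delta$ exists and $(c^j-p_\delta)(F^*)\le(c^j-p_\delta)(F)$. Then $N\le k2^n$.

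Let $t_j$ be the number of listed values that are not good for $j$. One call decides whether $t_j\ge\theta$. If $t\coloneqq\max_jt_j$ equals $N$, then the instance is infeasible. Otherwise $p_{\delta_{t+1}}$ is optimal.
\end{proof}

\subsection{Separating the cost functions}
\label{sec:sep}

In the lower bounds we assume that every query $g$ is \emph{generic}, meaning that distinct sets have distinct $g$-costs. To achieve this, the oracle adds a sufficiently small positive multiple of $(1,2,4,\dots)$ to $g$. This amounts to a fixed lexicographic tie-breaking rule.

Let $T$ be a set, let $c\in\mathbb R^T$, and let $\cA_1,\dots,\cA_k\subseteq2^T$ be non-empty. Take a new element $s^*$, a set $Z$ of $\lceil\log_2k\rceil+1$ further new elements, and distinct subsets $Z_1,\dots,Z_k\subseteq Z$ of even size. Define $S\coloneqq T\cup Z\cup\{s^*\}$, $F^*\coloneqq\{s^*\}$ and
\[
\cF\coloneqq\{F^*\}\cup\{Y\cup A\mid Y\subseteq Z,\ |Y|\text{ odd},\ A\subseteq T\}\cup\{Z_j\cup A\mid j\in[k],\ A\in\cA_j\}.
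\]
With $K\coloneqq\|c\|_1$, let $c^j$ equal $c$ on $T$, $-K$ on $Z_j$, $K$ on $Z\setminus Z_j$, and $-K|Z_j|$ on $s^*$. Only $\cF$ depends on the families $\cA_j$.

\begin{lemma}\label{lem:sep}
The construction has the following properties.
\begin{enumerate}[label=(\roman*)]\itemsep0em
\item If $F\in\cF$ and $c^j(F)<c^j(F^*)$, then $F=Z_j\cup A$ for some $A\in\cA_j$. Moreover, $c^j(F^*)-c^j(Z_j\cup A)=-c(A)$ for all $A\subseteq T$.
\item A generic query $g$ determines at most one index $j$ such that the answer depends only on $g$ and on the member of $\cA_j$ of minimum $g$-cost. If it determines no index, the answer depends only on $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $c^j(F^*)-c^j(Y\cup A)=-c(A)-K|Y\triangle Z_j|$. For (ii), let $Y_g\coloneqq\{s\in Z\mid g(s)<0\}$. If $Z_j\ne Y_g$, then changing $Z_j$ in one element of $Z_j\triangle Y_g$ gives an odd set of smaller $g$-cost. In that case no set $Z_j\cup A$ can be the answer. So only an index with $Z_j=Y_g$ matters.
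\end{proof}

By (ii), we may assume that each call \emph{addresses} one index $j$ with a generic $g\in\mathbb R^T$, and returns the cheapest member of $\cA_j$. This can only help the algorithm.

\section{Weighted bottleneck Hamming distance objective}
\label{sec:ham}

In Section~\ref{sec:hamhard} we prove a near converse of the first inequality of Lemma~\ref{lem:upper}. Its consequences are collected in Section~\ref{sec:hamres}.

\subsection{Hard instances}
\label{sec:hamhard}

Let $N$ and $d$ be positive integers. Apply the construction of Section~\ref{sec:sep} to
\[
T\coloneqq\{e_1,\dots,e_N\}\cup R_d,\qquad\text{where}\quad R_i\coloneqq\{s_1^-,s_1^+,\dots,s_i^-,s_i^+\},
\]
with $c(e_x)\coloneqq0$ and $c(s_i^\pm)\coloneqq\pm2^{d-i}$. Let $w(e_x)\coloneqq x$, give all other elements of $S$ weight $N+1$, and impose no bounds. The families $\cA_j$ consist of sets $\{e_x\}\cup X$ with $X\subseteq R_d$. Such a set has \emph{level} $x$ if $c(X)<0$, and level $0$ otherwise.

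The optimum equals the highest level $t$ occurring in the families. Indeed, by Lemma~\ref{lem:sep}(i), the vector that is $-2^d$ on $e_1,\dots,e_t$ and zero elsewhere is feasible. Conversely, if $A\in\cA_j$ has level $t\ge1$, then every feasible vector is nonzero somewhere on $F^*\cup Z_j\cup A$, and all weights there are at least $t$.

\begin{lemma}\label{lem:ham}
If $n\ge N+2d+\lceil\log_2k\rceil+2$, then $\QH(n,k)\ge\min\{\tau(k,N),\,k+d-1\}$, even for unconstrained instances.
\end{lemma}
\begin{proof}
Consider an algorithm that makes at most $q\le k+d-2$ calls. We use it to find the maximum of unknown numbers $t_1,\dots,t_k\in\{0,\dots,N\}$ with at most $q$ tests.

Initially every $\cA_j$ consists of all sets of level $0$, and sets are only ever added. Let $L$ be the highest level present. For each $j$ we keep a bound $U_j\ge t_j$, initially $N$. After $i$ calls addressing $j$, we also keep a set $P_j\subseteq R_i$ with $c(P_j)=0$. We call $\{e_x\}\cup X$ \emph{hidden for $j$} if $x\le U_j$ and $X\cap R_i=P_j$. We maintain the following property.
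\begin{itemize}
\item[$(*)$] In every earlier call addressing $j$, each set that is now hidden for $j$ costs at least as much as the answer given.
\end{itemize}
By genericity, adding a hidden set to $\cA_j$ leaves all earlier answers correct.

\medskip\noindent\emph{Answering a call.} Let $g$ be the $i$th query addressing $j$, where $i\le d-1$. Put $W\coloneqq\{s\in R_d\setminus R_i\mid g(s)<0\}$ and
\[
X^\pm\coloneqq P_j\cup\{s_i^\pm\}\cup W,\qquad\gamma\coloneqq\frac{g(X^-)+g(X^+)}2,\qquad\pi\coloneqq\min_{x\in[N]}g(e_x).
\]
Since $|c(W)|<2^{d-i}$, we have $c(X^-)<0<c(X^+)$. In particular, $\cA_j$ contains a set of $g$-cost $\pi+g(X^+)$. Replace $P_j$ by whichever of $P_j$ and $P_j\cup\{s_i^-,s_i^+\}$ has the larger $g$-cost. For the new $P_j$,
\begin{equation}\label{eq:mid}
g(X)\ge g(P_j)+g(W)\ge\gamma\qquad\text{whenever }X\subseteq R_d\text{ and }X\cap R_i=P_j.
\end{equation}
Let $\theta$ be the least $x\le U_j$ with $g(e_x)+\gamma<\pi+g(X^+)$. If it exists, test whether $t_j\ge\theta$.

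If the answer is negative, set $U_j\coloneqq\theta-1$. In this case, and also if $\theta$ does not exist, \eqref{eq:mid} shows that every set that is still hidden costs at least $\pi+g(X^+)$.

If the answer is positive, add $\{e_\theta\}\cup X^-$ to $\cA_j$. This set has level $\theta$ and was hidden before the call. Its cost is
\[
g(e_\theta)+g(X^-)<\pi+g(X^+)-\gamma+g(X^-)=\pi+\gamma,
\]
while by~\eqref{eq:mid} every set that is still hidden costs at least $\pi+\gamma$.

In all cases, return the cheapest member of $\cA_j$. Since the collection of hidden sets has only shrunk, $(*)$ is preserved. We also have $L\le\max_jt_j$ throughout.

\medskip\noindent\emph{Termination.} If $L=N$, then the maximum is known and we stop. While $L<N$, no index is addressed for the $d$th time. Indeed, the current families form an instance that agrees with all answers so far. On this instance the algorithm eventually addresses every index, since adding a set of level $N$ to an unaddressed family would change the optimum but no answer. Hence it addresses no index more than $q-(k-1)\le d-1$ times.

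Suppose that the algorithm stops and $U_j>L$ for some $j$. Then $\{e_{L+1}\}\cup P_j\cup\{s_d^-\}$ is hidden for $j$ and has level $L+1$. Adding it to $\cA_j$ changes the optimum but no answer, a contradiction. Hence $\max_jt_j=L$, and so $\tau(k,N)\le q$.
\end{proof}

\subsection{Oracle complexity}
\label{sec:hamres}

For fixed $k$, we use the following result of Rivest et al.~\cite{rivest}, stated there for searching with $k-1$ half-lies and for the equivalent problem of locating the smallest root of $k$ increasing functions:
\begin{equation}\label{eq:rivest}
\tau(k,N)=\log_2N+(k-1)\log_2\log_2N+O(1).
\end{equation}

\begin{thm}\label{thm:ham}
The following statements hold, and the lower bounds are valid already for unconstrained instances.
\begin{enumerate}[label=(\roman*)]\itemsep0em
\item If $1\le k\le2^{n/2}$, then $\QH(n,k)=k+\Theta\big(\log n+\sqrt{k\log(1+n^2/k)}\big)$.
\item If $k\ge2$ and $\log k=o(\log n)$, then $\QH(n,k)=k+(1+o(1))\beta(k,n)$. If also $k/\log n\to\infty$, then this equals $k+(2+o(1))\sqrt{k\ln n}$.
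\item If $k$ is fixed, then $\QH(n,k)=\log_2n+(k-1)\log_2\log_2n+O(1)$.
\item For large $n$, we have $\lceil\log_2(n+2)\rceil-1\le\QH(n,1)\le\lceil\log_2(n+2)\rceil$.
\end{enumerate}
The upper bounds in (i) and (ii) are attained in strongly polynomial time, apart from the oracle calls.
\end{thm}
\begin{proof}
Let $N\coloneqq d\coloneqq\lfloor n/7\rfloor$. For $n\ge42$ and $k\le2^{n/2}$, Lemmas~\ref{lem:upper} and~\ref{lem:ham} give
\[
\min\{\tau(k,N),\,k+N-1\}\le\QH(n,k)\le\tau(k,n+1).
\]
The claimed excess over $k$ is $O(n)$ in (i) and $o(n)$ in (ii) and (iii), so the term $k+N-1$ causes no loss. Thus (i) follows from Theorem~\ref{thm:tau}, and (iii) from~\eqref{eq:rivest}. By~\eqref{eq:Vb}, we have $\beta(k,N)\ge\beta(k,n+1)\ln N/\ln(n+1)$. Hence (ii) follows from Theorem~\ref{thm:tau} and~\eqref{eq:beta}.

For (iv), use $\tau(1,N)=\lceil\log_2(N+1)\rceil$, and apply Lemma~\ref{lem:ham} with $d\coloneqq\lceil\log_2n\rceil$ and $N\coloneqq n-2d-2$. For large $n$ we have $N+1\ge(n+2)/2$, which gives the lower bound.

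Finally, the reduction in Lemma~\ref{lem:upper} only adds, subtracts and compares input numbers, and Algorithm~\ref{alg} is run with $D\le N\le n+1$. This gives the running time.
\end{proof}

\section{Weighted \texorpdfstring{$\ell_\infty$}{L-infinity}-norm objective}
\label{sec:inf}

For this objective there is room for exponentially many levels. In Section~\ref{sec:infhard} we construct instances in which the first call addressing each index behaves like a threshold test. Section~\ref{sec:infres} shows that this gives tight bounds when $k$ is large.

\subsection{Hard instances}
\label{sec:infhard}

We use the min-max theorem of~\cite[Section~3.5]{newton}: the optimum of an unconstrained instance is
\begin{equation}\label{eq:minmax}
\max\left\{0,\ \max\left\{\frac{c^j(F^*)-c^j(F)}{\sum_{s\in F^*\triangle F}1/w(s)}\ \middle|\ j\in[k],\ F\in\cF,\ F\ne F^*\right\}\right\}.
\end{equation}

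Let $d\coloneqq n-\lceil\log_2k\rceil-4\ge1$ and $N\coloneqq2^d-1$. Apply the construction of Section~\ref{sec:sep} to $T\coloneqq\{f,e_0,e_1,\dots,e_d\}$ with $c(f)\coloneqq0$ and $c(e_i)\coloneqq-2^i$. Then $|S|=n$. For $x\in[N]$, let $A_x$ consist of $f$ and the unique subset of $\{e_1,\dots,e_d\}$ of cost $-2x$. The families $\cA_j$ use only the following sets:
\begin{itemize}\itemsep0em
\item the empty set, of \emph{level} $0$;
\item the sets $A_x$ and $A_x\cup\{e_0\}$, of level $x$, for $x\in[N]$;
\item the set $\{e_0\}$, of level $N+1$.
\end{itemize}
Thus $e_0$ has the highest level on its own, but adding it to $A_x$ does not change the level. We consider two choices of weights and bounds.
\begin{enumerate}[label=(\Roman*)]\itemsep0em
\item There are no bounds, $w(f)=1/H$ with $H\coloneqq n2^{d+1}$, and all other weights are $1$.
\item All weights are $1$, there are no bounds on $f$, and $\ell=u=0$ on all other elements.
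\end{enumerate}

\begin{lemma}\label{lem:level}
For both choices, a correct output determines the highest level occurring in $\cA_1,\dots,\cA_k$.
\end{lemma}
\begin{proof}
Consider (I). By Lemma~\ref{lem:sep}(i), positive fractions in~\eqref{eq:minmax} come only from sets $Z_j\cup A$ with $A\in\cA_j$ of positive level. Level $x\in[N]$ gives a fraction in $[2x/(H+n),\,(2x+1)/H]$, and level $N+1$ gives one of at least $1/n$. As $H>n(2N+1)$, these ranges are disjoint and increase with the level.

For (II), the optimum is $2x$ or $2x+1$ if the highest level is $x\le N$. If the highest level is $N+1$, then the instance is infeasible.
\end{proof}

\begin{lemma}\label{lem:inf}
If $b+r\le k$ and $\mu(b,r)\le2^d$, then $\QI(n,k)\ge k+b$. This holds for each of the choices (I) and (II).
\end{lemma}
\begin{proof}
We follow a winning strategy of Responder on the candidates $0,\dots,N$, and fix $\cA_j$ when $j$ is addressed for the first time. Let $g$ be the query of that call. If $g(e_0)<0$ and $g(A_x)<0$ for some $x\in[N]$, let $\theta$ be the least such $x$. Otherwise let $\theta\coloneqq N+1$. Ask the threshold $\theta$, and set
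\[
\cA_j\coloneqq\begin{cases}\{\emptyset,\,A_\theta\cup\{e_0\}\}&\text{if Responder says yes,}\\ \{\emptyset\}&\text{if Responder says no.}\end{cases}
\]
Once Responder has won or the algorithm has stopped, set all remaining families to $\{\emptyset\}$. Every call is answered correctly for the resulting instance.

The algorithm addresses every index, since adding $\{e_0\}$ to an unaddressed family would change the highest level but no answer. As $k\ge b+r$, Responder wins. Let $x$ be the witness. By~\ref{w1}, the highest level in the instance is smaller than $x$.

Consider one of the at least $b$ rounds described in~\ref{w2}, with index $j$, query $g$ and threshold $\theta$. We claim that some set of level at least $x$ has larger $g$-cost than the answer to that call. If Responder said yes, then $g(A_\theta\cup\{e_0\})<g(e_0)$, so $\{e_0\}$ is such a set. If he said no, then $\theta>x$ and the answer was $\emptyset$. By the definition of $\theta$ and genericity, $g(e_0)>0$ or $g(A_x)>0$, so $\{e_0\}$ or $A_x$ is such a set.

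If $j$ were addressed only once, then adding this set to $\cA_j$ would change the highest level but no answer, contradicting Lemma~\ref{lem:level}. Different rounds belong to different indices. Thus at least $b$ indices are addressed twice.
\end{proof}

\subsection{Oracle complexity}
\label{sec:infres}

\begin{thm}\label{thm:inf}
If $n\le k\le2^{n/2}$, then $\QI(n,k)=k+\Theta(\sqrt{kn})$. If $k/n\to\infty$ and $\log k=o(n)$, then
\[
\QI(n,k)=k+\big(2\sqrt{\ln2}+o(1)\big)\sqrt{kn}.
\]
The lower bounds hold for unconstrained instances in which all weights but one are equal to $1$, and also for instances with unit weights and bounds.
\end{thm}
\begin{proof}
\emph{Upper bounds.} By Lemma~\ref{lem:upper}, Lemma~\ref{lem:alg} with $D=1$, and~\eqref{eq:beta},
\[
\QI(n,k)\le k+2\sqrt{k\ln(k2^n)}+4\ln(k2^n)+1.
\]
This implies both upper bounds.

\medskip\noindent\emph{Lower bounds.} Let $n\le k\le2^{n/2}$, so that $d\ge n/2-5$. Take $b\coloneqq\lfloor\sqrt{kn}/10\rfloor$ and $r\coloneqq k-b\ge0.9k$. For large $n$, Lemma~\ref{lem:crude} gives
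\[
\mu(b,r)\le\sqrt n\,2^{n/4}\exp(n/45)\le2^d,
\]
and Lemma~\ref{lem:inf} applies.

Now let $k/n\to\infty$ and $\log k=o(n)$, so that $d=(1-o(1))n$. Fix $0<\gamma<1$, and take $b\coloneqq\lfloor2\gamma\sqrt{kn\ln2}\rfloor$ and $r\coloneqq k-b=(1-o(1))k$. By~\eqref{eq:Vb}, we have $V(b,r)\le(\gamma^2+o(1))n\ln2$. Choose $\varepsilon\in(0,1)$ with $(1+3\varepsilon)\gamma^2<1$. Then Lemma~\ref{lem:sharp} gives $\mu(b,r)\le2^d$ for large $n$. Hence $\QI(n,k)\ge k+b$ by Lemma~\ref{lem:inf}, and $\gamma$ can be taken arbitrarily close to $1$.
\end{proof}

For integral data, the exponential list in Lemma~\ref{lem:upper} can be replaced by a grid.

\begin{cor}\label{cor:poly}
Suppose that the costs, the finite bounds and the values $1/w(s)$ are integers of absolute value at most $B$, and let $\Lambda\coloneqq\log_2(2nB)$. Then the problem with the weighted $\ell_\infty$-norm objective can be solved deterministically with $k+O(\Lambda+\sqrt{k\Lambda})$ oracle calls and polynomial additional time.
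\end{cor}
\begin{proof}
Each listed value in the proof of Lemma~\ref{lem:upper} is $0$, or is $w(s)$ times the absolute value of a bound on $s$, or solves an equation $\delta\sum_{s\in X}1/w(s)=h$ with $\emptyset\ne X\subseteq S$ and an integer $h\le2nB$. So the optimum, if it exists, is a fraction in $[0,2nB]$ with denominator at most $nB$.

Run Algorithm~\ref{alg} with $D=1$ on the multiples of $(nB)^{-2}$ in this interval. It detects infeasibility, or finds that the optimum is $0$, or places the optimum in a half-open interval of length $(nB)^{-2}$. Such an interval contains only one fraction with denominator at most $nB$, and continued fractions find it in polynomial time.
\end{proof}

The instances of Section~\ref{sec:infhard} have $\Lambda=O(n)$. Hence, for $n\le k\le2^{n/2}$ and numbers of this length, the excess over $k$ in Corollary~\ref{cor:poly} has optimal order.

\section{Conclusions}

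In the ranges of Theorems~\ref{thm:ham} and~\ref{thm:inf}, we determined how far the bounds of~\cite{newton} on the number of oracle calls can be lowered by deterministic algorithms. For the $\ell_\infty$-norm with $k=o(n)$, our arguments do not give matching bounds.

The restriction to deterministic algorithms is essential for the square-root terms. Following Chan~\cite{chan}, one can process the indices in random order, test whether $t_j$ exceeds the largest value seen so far, and run a binary search only if it does. The expected number of searches is at most $1+\ln k$. For $2\le k\le2^{n/2}$, this gives $k+O(\log k\log n)$ expected calls for the Hamming objective and $k+O(n\log k)$ for the $\ell_\infty$-norm. For $k=n^2$, for example, both excesses over $k$ are of smaller order than our deterministic lower bounds.

Two questions remain. We do not know whether the bound of Theorem~\ref{thm:inf} can be attained in strongly polynomial time. Also, our lower bounds concern general set families, and it would be interesting to see whether they persist when $\cF$ is promised to be the family of bases of a matroid.

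\end{document}
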